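\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Near-Tight Bounds for Dual-Linear Min-Max Optimization\\ with Few Jacobian Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
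We study convex-concave problems whose coupled component $\ip{y,f(x)}$ is linear in $y$ and globally smooth in $x$, over compact Euclidean domains and without strong concavity. We ask how accurately such a problem can be solved from $T$ vector-Jacobian products and $J$ full Jacobians of $f$, taken at feasible points, when only these oracle calls are counted. For every fixed $J$ we determine the worst-case error up to logarithmic factors. It is $T^{-2+2^{-J}}$ in the convex case and $T^{-2(J+1)}$ in the strongly convex case. The lower bounds hold for all randomized methods, on dual-separable instances of dimension polynomial in $T$, and a deterministic method matches them. The rates of Mehta, Diakonikolas, and Harchaoui are thus the first level of an infinite hierarchy. One Jacobian determines a bilinear problem. In contrast, a convex dual-linear problem needs $(1+o(1))\log_2\ln T$ Jacobians in the worst case to reach the rate $T^{-2}$ up to logarithms, and this many suffice.
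\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust learning, convex programming with functional constraints, and fully composite minimization all lead to min-max problems that are linear in the maximizing variable, apart from a simple regularizer. \citet{mehta} call these problems \emph{dual-linear} and write them as
\begin{align}\label{eq:problem}
\min_{x\in\X}\max_{y\in\Y}\ \bigl[\Lc(x,y):=\ip{y,f(x)}-\psi(y)+\phi(x)\bigr],
\end{align}
where $f=(f_1,\dots,f_n)$ has convex components. They propose this class as an intermediate between bilinear and general nonbilinear coupling. When $\psi$ is merely convex, their full vector method has error $O(1/T)$ after $T$ iterations, and error $O(1/T^2)$ if $\phi$ is strongly convex. They close by asking for lower bounds.

How far these rates can be improved depends on how much of the Jacobian a method uses. The oracle of \citet{mehta} supplies the whole matrix $\nabla f(x)\in\R^{n\times d}$, but their full vector method needs only the values $f(x)$ and the products $\nabla f(x)^\top y$. In reverse-mode differentiation, a product takes one backward pass and a Jacobian takes $n$.

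The two extremes are understood. With products alone, the rates above are optimal already for bilinear problems \citep{ouyang}. With a new Jacobian at every step, accelerated prox-linear methods have error $O(1/T^2)$, and they converge linearly under strong convexity \citep{nesterov04,zhanglan}. For affine $f$ nothing lies between the extremes, because one Jacobian reveals the problem. We show that for dual-linear problems there are infinitely many levels in between. With $J$ Jacobians and $T$ products, the optimal error is, up to logarithmic factors,
\begin{align*}
\underbrace{T^{-1},\ T^{-3/2},\ T^{-7/4},\ \dots,\ T^{-2+2^{-J}}}_{\phi\text{ convex}}
\qquad\text{and}\qquad
\underbrace{T^{-2},\ T^{-4},\ T^{-6},\ \dots,\ T^{-2(J+1)}}_{\phi\text{ strongly convex}}.
\end{align*}

\subsection{Technical Motivation}
The exponents have a short informal explanation. Set all problem constants to one. A bilinear coupling of norm $g$ can hold the error at $g/T$ for $T$ products. A smooth convex function can pass from being flat to having slope $g$ at a cost of order $g^2$ in its value. Hence a problem that is unsolved at accuracy $\eps$ has room to conceal a second coupling of norm $\sqrt\eps$, which switches on only after progress on the first problem. A Jacobian taken earlier sees nothing of it. This suggests the recursion $\eps\mapsto\sqrt\eps/T$ for each Jacobian, starting from $\eps=1/T$.

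To match this recursion, one would like a Jacobian stored at an $\eps$-solution to stay accurate to within $\sqrt\eps$. This is false in operator norm. Smoothness controls only nonnegative combinations of the rows, and components with little dual weight can change a great deal. We therefore regularize each dual coordinate in proportion to how much its own component has curved since the Jacobian was stored. This amount can be read from function values.

\subsection{Contributions}
We work with compact Euclidean domains, a merely convex $\psi$, and the aggregate smoothness constant of \citet{mehta}, which we require on all of $\R^d$. Only oracle calls are counted, and they are made at feasible primal points.
\begin{itemize}
\item {\bf A lower bound for every number of Jacobians:} Theorem~\ref{thm:lower} proves the rates above as lower bounds for randomized methods that choose adaptively when and where to take Jacobians. No span assumption is made. The instances are dual-separable, and the bound holds even for the weak gap criterion of \citet{mehta}.
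\item {\bf A matching method:} Theorem~\ref{thm:upper} attains these rates for every compact convex dual set, with a polylogarithmic overhead in the number of products.
\item {\bf A separation from bilinear coupling:} In the convex case, no constant number of Jacobians gives the accelerated rate. Up to logarithmic factors in that rate, $(1+o(1))\log_2\ln T$ Jacobians are necessary and sufficient (Corollary~\ref{cor:loglog}).
\end{itemize}

\subsection{Related Work}
The level $J=0$ is known. Upper bounds follow from smoothing \citep{nesterov05} or from primal-dual methods \citep{hamedani,mehta}, and \citet{ouyang} give matching lower bounds for deterministic methods. At the other extreme are the accelerated prox-linear methods of \citet[Section~2.3]{nesterov04}, \citet{drusvyatskiy}, and \citet{doikov22}. The closest work is that of \citet{zhanglan}, who solve smooth convex programs with $O(\eps^{-1/2})$ Jacobians and $O(\eps^{-1})$ multiplications by those Jacobians. Their Jacobian count is optimal when every oracle call is a Jacobian. Once products are available as a separate oracle, our count is $O(\ln\ln(1/\eps))$.

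Reusing a derivative matrix is also the idea behind lazy Hessian methods \citep{doikov23}, for which \citet{lazy26} prove lower bounds. Those results concern second-order smoothness, which we do not assume. \citet{podlipnova} separate general nonlinear coupling from bilinear coupling in gradient complexity. The term responsible for their separation vanishes for dual-linear problems.

Several of our tools come from earlier work. Hiding random subspaces behind flat regions follows \citet{woodworth}. Chains with independently rotated layers appear in \citet{podlipnova} and the references there. We also use the Euclidean sections of \citet{kashin}. Our outer loop is the method of similar triangles \citep{gasnikov}, and our regularizer resembles that of \citet{sherman} in that one player's variable weights the other's regularizer. Exponents involving $2^{-J}$ are familiar from batched bandits \citep{perchet}. To our knowledge, the nested gates of Section~\ref{sec:lower} and the surrogate of Section~\ref{sec:stored} are new.

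\subsection{Organization}
Section~\ref{sec:prelim} fixes the problem class and the oracle model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the matching method. Section~\ref{sec:discussion} contains consequences, comparisons, and limitations.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. A function is $L$-smooth if its gradient is $L$-Lipschitz. Fix $L,G,R,D>0$ and $0\le\mu\le L$.

\begin{assumption}\label{asm:sets}
The sets $\X\subset\R^d$ and $\Y\subset\R^n$ are compact and convex, with diameters at most $R$ and $D$. The functions $\phi$ and $\psi$ are closed, convex, and finite on $\X$ and $\Y$, respectively, and $\phi$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{asm:f}
Each $f_j:\R^d\to\R$ is convex and differentiable, and $y_j\ge0$ on $\Y$ unless $f_j$ is affine. We have $\norm{\nabla f(x)}\le G$ for $x\in\X$, and $\ip{y,f(\cdot)}$ is $L$-smooth on $\R^d$ for every $y\in\Y$.
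\end{assumption}

Here $G$ and $L$ are the aggregate constants of \citet{mehta}, except that they require smoothness only on $\X$. Requiring it on $\R^d$ strengthens the lower bound and is an additional hypothesis in the upper bound.

Define
\begin{align*}
P(x):=\max_{v\in\Y}\Lc(x,v),\qquad \gap^{u,v}(x,y):=\Lc(x,v)-\Lc(u,y),\qquad \gap:=\sup_{u\in\X,\,v\in\Y}\gap^{u,v}.
\end{align*}
Our upper bounds control $\gap$. For a random output $(\tilde x,\tilde y)$, our lower bounds control $P(\E\tilde x)-\min_\X P$. By Jensen's inequality,
\begin{align}\label{eq:criteria}
P(\E\tilde x)-\min_\X P\ \le\ \min\Bigl\{\E P(\tilde x)-\min_\X P,\ \ \sup_{u,v}\E\gap^{u,v}(\tilde x,\tilde y)\Bigr\}\ \le\ \E\gap(\tilde x,\tilde y).
\end{align}
The lower bounds therefore apply to all of these criteria, including the supremum of expected gaps used by \citet{mehta}.

\begin{definition}\label{def:method}
A \emph{$(J,T)$-method} knows $\X,\Y,\phi,\psi$ and the constants. It accesses $f$ through at most $T$ \emph{products} and at most $J$ \emph{Jacobians}, which are the respective queries
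\begin{align*}
\X\times\R^n\ni(x,w)\mapsto\bigl(f(x),\nabla f(x)^\top w\bigr)\qquad\text{and}\qquad \X\ni x\mapsto\bigl(f(x),\nabla f(x)\bigr).
\end{align*}
It then returns $(\tilde x,\tilde y)\in\X\times\Y$. The type and argument of each query, and the output, are arbitrary measurable functions of the earlier answers and a random seed. No other computation is charged.
\end{definition}

For example, $t$ iterations of the full vector method of \citet{mehta} form a $(0,2t)$-method. Both of our theorems are stated in terms of the following rate.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{ccc}
\toprule
{\bf Case} & {\bf Admissible integers $T\ge1$} & {\bf Rate $\eps_J(T)$}\\
\midrule
$\mu=0$ & $T\ge\dfrac{LR}{GD}$ & $\dfrac{LR^2}{T^2}\,\Gamma^{2^{-J}}$, where $\Gamma:=\min\Bigl\{\dfrac{GDT}{LR},\,T^2\Bigr\}$\\
$\mu>0$ & $T\ge\max\Bigl\{\sqrt{\dfrac L\mu},\,\dfrac{GD}{\mu R}\Bigr\}$ & $\dfrac{G^2D^2}{\mu T^2}\Bigl(\dfrac{L}{\mu T^2}\Bigr)^J$\\
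\bottomrule
\end{tabular}
\end{center}
Every sufficiently large $T$ is admissible. For admissible $T$ we have $LR^2\ge\eps_0(T)\ge\eps_1(T)\ge\cdots$, and $\Gamma\ge1$ when $\mu=0$.

\section{A Lower Bound for Randomized Methods}\label{sec:lower}
We first state the main result. We then construct a family of instances with free parameters, analyze it in Proposition~\ref{prop:lower}, and choose the parameters case by case.

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $J\ge0$, let $T$ be admissible, and set $\phi=\frac\mu2\norm{\cdot}^2$ and $\psi=0$. There are a ball $\X\subset\R^d$ and a product of segments $\Y\subset\R^n$ satisfying Assumption~\ref{asm:sets} such that, for every $(J,T)$-method, some $f$ satisfying Assumption~\ref{asm:f} has
\begin{align*}
P(\E\tilde x)-\min_\X P\ \ge\
\begin{cases}
c\,(J+1)^{-2}\,\eps_J(T)&\text{if }\mu=0,\\
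c^{J+1}\,\eps_J(T)&\text{if }\mu>0.
\end{cases}
\end{align*}
If $\mu=0$, then $n$ and $d$ are bounded by a universal polynomial in $T$ and $J$. If $\mu>0$, they are polynomial in $T$ for fixed $J$ and fixed problem constants.
\end{thm}

\subsection{The Hard Instance}
The instance has $S:=J+1$ \emph{stages}. Each stage is a chain of $K:=4T+2$ linear equations, which is too long to be traversed by products. The far half of each chain opens the gate of the next stage.

\paragraph{An embedding into $\ell_1$.}
By a theorem of \citet{kashin}, there is a universal $c_0\in(0,1]$ such that for every $N$, some linear isometry $W_0:\R^N\to\R^{2N}$ satisfies $\norm{W_0z}_1\ge c_0\sqrt{2N}\norm z$ for all $z$. Let $p>2T$ be an integer to be chosen later, and put $N:=Kp-1$, $m:=4N$, and $\kappa:=c_0/\sqrt2$. Define $W:\R\times\R^N\to\R^m$ by $W(a,z):=(a\mathbf 1/\sqrt{2N},\,W_0z)$, where $\mathbf 1\in\R^{2N}$ is the all-ones vector. Then, for $z\in\R^{Kp}$,
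\begin{align}\label{eq:kashin}
\norm{Wz}=\norm z,\qquad \norm{Wz}_1\ge\kappa\sqrt m\,\norm z,\qquad \norm{We_1}_\infty=\sqrt{2/m}.
\end{align}

\paragraph{Parameters.}
Take radii $\rho_1\ge\dots\ge\rho_S>0$ and gate heights $\gamma_1\ge\dots\ge\gamma_S>0$. Set
\begin{align*}
\gamma_{S+1}:=0,\qquad L_0:=L/34,\qquad E_i:=\kappa L_0\gamma_i\rho_i/K,\qquad \theta:=\min\{\rho_S,\gamma_S\}.
\end{align*}
We require, for all $i\in\{1,\dots,S\}$, that
\begin{gather}
\gamma_{i+1}\le\rho_i,\qquad \sum_{l=1}^S\rho_l^2\le\frac{R^2}4,\qquad \sqrt{68S}\,L_0\gamma_1\le GD,\label{eq:cond1}\\
\sum_{l=i}^S\bigl(2L_0\gamma_{l+1}^2+\mu\rho_l^2\bigr)\le\frac{E_i}2.\label{eq:cond2}
\end{gather}
Condition~\eqref{eq:cond2} says that the gain from solving stage $i$ pays for opening all later gates.

\paragraph{Chains.}
Let $d_0\ge Kp$ be an integer to be chosen later, and let $d:=Sd_0$. Let $\X$ be the ball of radius $R/2$ about the origin, and write $x=(x^1,\dots,x^S)$ with $x^i\in\R^{d_0}$. For each stage $i$, draw a $d_0\times Kp$ matrix $U^i$ with orthonormal columns and orthogonal $p\times p$ matrices $Q^i_2,\dots,Q^i_K$. All these matrices are independent and uniformly distributed. Put
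\begin{align*}
w^i=(w^i_1,\dots,w^i_K):=(U^i)^\top x^i,\qquad \xi^i_1:=e_1\in\R^p,\qquad \xi^i_k:=Q^i_k\xi^i_{k-1}.
\end{align*}
Set $s_0:=1$. The \emph{progress} $s_i$ and the \emph{residual} $z^i=(z^i_1,\dots,z^i_K)$ of stage $i$ are
\begin{align*}
s_i(x):=\frac{2}{\rho_i\sqrt K}\sum_{k>K/2}\ip{\xi^i_k,w^i_k},\qquad
z^i_1(x):=w^i_1-\frac{\rho_i}{\sqrt K}\,s_{i-1}(x)\,e_1,\qquad
z^i_k(x):=w^i_k-Q^i_kw^i_{k-1}\quad(k\ge2).
\end{align*}
For $i\ge1$ the function $s_i$ is linear, and the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:snorm}
\rho_i|s_i(x)|\le\sqrt2\,\norm{w^i}\le\sqrt2\,\norm{x^i}.
\end{align}
Define $x_\star$ by $x_\star^i:=(\rho_i/\sqrt K)\,U^i(\xi^i_1,\dots,\xi^i_K)$. It lies in $\X$ by~\eqref{eq:cond1}, and it satisfies $s_i(x_\star)=1$ and $z^i(x_\star)=0$ for all $i$.

\paragraph{Gates.}
Let $H_i(a):=\int_0^a\min\{\max\{b,0\},\gamma_i/\sqrt m\}\,db$. This function is convex, nondecreasing, and $1$-smooth. It vanishes for $a\le0$, and its slope is at most $\gamma_i/\sqrt m$. Put $\beta:=D/\sqrt{2mS}$. The $n:=2mS$ components of $f$ are
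\begin{align*}
f^\pm_{i,j}(x):=\frac{L_0}{\beta}H_i\bigl(\alpha^\pm_{i,j}(x)\bigr),\qquad
\alpha^\pm_{i,j}(x):=\frac{\gamma_i}{\sqrt m}\bigl(2s_{i-1}(x)-1\bigr)\pm\bigl(Wz^i(x)\bigr)_j,
\end{align*}
for $i\le S$ and $j\le m$. The dual set is
\begin{align*}
\Y:=\{y\ge0:\ y^+_{i,j}+y^-_{i,j}=\beta\text{ for all }i,j\}.
\end{align*}
It has diameter $D$ and does not depend on the random matrices. It is a product of segments, so the problem is dual-separable in the sense of \citet{mehta}.

\subsection{Analysis of the Instance}
The next lemma shows that products move along a chain by at most one link per round.

\begin{lemma}\label{lem:chain}
Let $Q_2,\dots,Q_K$ be independent uniform orthogonal $p\times p$ matrices, and let $\xi_1=e_1$ and $\xi_k=Q_k\xi_{k-1}$. Consider a deterministic procedure that works in rounds. In each round it uses the answers of earlier rounds to choose, for every $k$, one vector to be multiplied by $Q_k$ or by $Q_k^\top$. Let $a$ be a vector determined by the first $t<p$ rounds, with $\norm a\le1$. Then
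\begin{align*}
\E\ip{a,\xi_k}^2\le\frac{t^2+1}{p-t}\qquad\text{for all }k\ge t+2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\F_\tau$ be generated by the first $\tau\le t$ rounds. Let $V_k^\tau$ be the span of the vectors submitted to $Q_k$ and the vectors returned by $Q_k^\top$ in those rounds. Then $\dim V_k^\tau\le\tau$, and $\F_\tau$ determines the restriction of $Q_k$ to $V^\tau_k$.

Given $\F_\tau$, the matrices $Q_k$ are independent, and each is uniform among the orthogonal matrices with its known restriction. This follows by induction on $\tau$. Indeed, the next queries are $\F_\tau$-measurable, the $k$-th answer depends on $Q_k$ alone, and a uniform isometry conditioned on the image or preimage of one fixed vector is uniform on the orthogonal complement.

Write $\Pi_V$ for the orthogonal projection onto $V$, and put $\pi_k^\tau:=\E\norm{\Pi_{V_k^\tau}\xi_{k-1}}^2$ for $k\ge2$. Let $V$ be a subspace of dimension at most $b$ that is determined by $\F_\tau$ and $(Q_l)_{l\ne k}$, and condition on these. Then $\xi_k$ is the sum of the fixed vector $Q_k\Pi_{V_k^\tau}\xi_{k-1}$ and a random vector. The latter is uniform on a centered sphere of radius at most one in a subspace of dimension at least $p-\tau$. It has mean zero, so
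\begin{align}\label{eq:onelink}
\E\norm{\Pi_V\xi_k}^2\le\pi_k^\tau+\frac{b}{p-\tau}.
\end{align}
For $\tau<t$, the subspace $V_{k+1}^{\tau+1}$ is determined by $\F_\tau$ and $Q_{k+1}$. Hence~\eqref{eq:onelink} gives $\pi_{k+1}^{\tau+1}\le\pi_k^\tau+t/(p-t)$. For $k\ge t+2$ we have $\pi^0_{k-t}=0$, and therefore $\pi_k^t\le t^2/(p-t)$. Applying~\eqref{eq:onelink} with $\tau=t$ and $V=\operatorname{span}(a)$ completes the proof.
\end{proof}

\begin{prop}\label{prop:lower}
Suppose that~\eqref{eq:cond1} and~\eqref{eq:cond2} hold. Then every realization of $f$ satisfies Assumption~\ref{asm:f}. Moreover, $p$ and $d_0$ can be chosen, bounded by a universal polynomial in $T$, $S$, and $R/\theta$, so that every $(J,T)$-method has $P(\E\tilde x)-\min_\X P\ge3E_S/8$ on some realization.
\end{prop}
\begin{proof}
We check the constants, show that a good point must have $s_S$ close to one, and then show that the method leaves $s_S$ close to zero.

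\paragraph{1. The problem constants.}
Each component is convex and differentiable, and $\Y\subset\R^n_+$. Let a dot denote the linear part of an affine map, so that $\dot s_0=0$. Fix $u\in\R^d$ and put $u^0:=0$. By~\eqref{eq:snorm} and the inequalities $\gamma_i,\rho_i\le\rho_{i-1}$ for $i\ge2$,
\begin{align*}
\gamma_i|\dot s_{i-1}(u)|\le\sqrt2\norm{u^{i-1}},\qquad \norm{\dot z^i(u)}\le2\norm{u^i}+\norm{u^{i-1}}.
\end{align*}
Since $W$ is an isometry,
\begin{align*}
\norm{\dot\alpha(u)}^2=2\sum_{i=1}^S\bigl(4\gamma_i^2\dot s_{i-1}(u)^2+\norm{\dot z^i(u)}^2\bigr)\le2(8+9)\norm u^2=34\norm u^2.
\end{align*}
Every coordinate of $y\in\Y$ is at most $\beta$, so $\ip{y,f}$ is an $L_0$-smooth function of $\alpha$. It is therefore $L$-smooth in $x$. The bound on the slopes of the $H_i$ and~\eqref{eq:cond1} give
\begin{align*}
\norm{\nabla f(x)}\le\frac{L_0}\beta\cdot\frac{\gamma_1}{\sqrt m}\cdot\sqrt{34}=\frac{\sqrt{68S}\,L_0\gamma_1}{D}\le G.
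\end{align*}

\paragraph{2. Suboptimality in terms of progress.}
Since $H_i$ is nondecreasing,
\begin{align*}
P(x)=\frac\mu2\norm x^2+L_0\sum_{i,j}H_i\Bigl(\frac{\gamma_i}{\sqrt m}(2s_{i-1}-1)+|(Wz^i)_j|\Bigr).
\end{align*}
At $x_\star$, the argument of $H_i$ is $\gamma_i/\sqrt m$, and its slope there is also $\gamma_i/\sqrt m$. Bound each $H_i$ and the quadratic below by their tangents, and use~\eqref{eq:kashin}. This gives
\begin{align}\label{eq:tangent}
P(x)-P(x_\star)\ge\mu\ip{x_\star,x-x_\star}+L_0\sum_{i=1}^S\bigl(2\gamma_i^2(s_{i-1}-1)+\kappa\gamma_i\norm{z^i}\bigr).
\end{align}
Put $\Delta_i:=K\norm{z^i}/\rho_i$, so that $L_0\kappa\gamma_i\norm{z^i}=E_i\Delta_i$. Put also $t^i_0:=s_{i-1}$ and $t^i_k:=(\sqrt K/\rho_i)\ip{\xi^i_k,w^i_k}$ for $k\ge1$. Then
\begin{align*}
t^i_k-t^i_{k-1}=\frac{\sqrt K}{\rho_i}\ip{\xi^i_k,z^i_k},\qquad\text{and hence}\qquad |t^i_k-s_{i-1}|\le\frac{\sqrt K}{\rho_i}\sum_{l=1}^K\norm{z^i_l}\le\Delta_i.
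\end{align*}
The progress $s_i$ is the average of $t^i_k$ over $k>K/2$. By induction on $i$, both $|s_i-1|$ and every $|t^i_k-1|$ are at most $\Delta_1+\dots+\Delta_i$. Moreover, $\ip{x_\star,x-x_\star}=\sum_i\rho_i^2K^{-1}\sum_{k=1}^K(t^i_k-1)$. Substituting in~\eqref{eq:tangent} and using~\eqref{eq:cond2},
\begin{align}\label{eq:sharp}
P(x)-P(x_\star)\ge\sum_{i=1}^S\Delta_i\Bigl(E_i-\sum_{l\ge i}\bigl(2L_0\gamma_{l+1}^2+\mu\rho_l^2\bigr)\Bigr)\ge\frac{E_S}2\sum_{i=1}^S\Delta_i\ge\frac{E_S}2\,|1-s_S(x)|.
\end{align}

\paragraph{3. Points at which later stages are invisible.}
Let $f^{[i]}$ be $f$ with the components of all stages $l>i$ replaced by zero. It depends only on the random matrices of stages $1,\dots,i$. Call $x$ \emph{$i$-blind} if
\begin{align*}
\rho_i|s_i(x)|\le\frac\theta8\qquad\text{and}\qquad\norm{w^l}\le\frac{\theta}{12\sqrt m}\quad\text{for all }l>i.
\end{align*}
At such a point, $\rho_{l-1}|s_{l-1}|\le\theta/8$ for every $l>i$. For $l=i+1$ this is the definition, and for larger $l$ it follows from~\eqref{eq:snorm}. By~\eqref{eq:kashin}, we have $|(Wz^l)_j|\le2\norm{w^l}+\rho_l|s_{l-1}|/\sqrt m$. Thus, for $l>i$,
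\begin{align*}
\sqrt m\,\alpha^\pm_{l,j}(x)\le-\gamma_l+3\rho_{l-1}|s_{l-1}|+2\sqrt m\norm{w^l}\le-\theta+\frac{3\theta}8+\frac\theta6<0.
\end{align*}
So $f$ and $f^{[i]}$ agree in a neighborhood of every $i$-blind point.

\paragraph{4. The method visits only blind points.}
Fix the seed. By adding unused queries, we may assume that the method takes exactly $J$ Jacobians. \emph{Epoch $i$} consists of the queries made when exactly $i-1$ Jacobians have been answered. Thus epoch $i\le J$ ends with the $i$-th Jacobian. We count the output $\tilde x$ as the last point of epoch $S$. Each epoch has at most $T+1$ points.

In the \emph{idealized run}, all queries in epoch $i$ are answered using $f^{[i]}$. Let $\mathcal B$ be the event that, in this run, every point of every epoch $i$ is $i$-blind. On $\mathcal B$, Step~3 and induction over the queries show that the true run coincides with the idealized run.

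Consider the point $x$ at a given position in epoch $i$ of the idealized run, with $x:=0$ if the epoch is shorter. For $l>i$, this point is independent of $U^l$, so $\E\norm{w^l}^2\le R^2Kp/d_0$.

Next, condition on $U^i$ and on the matrices of the stages before $i$. This fixes the earlier epochs. A product in epoch $i$ can now be answered with two rounds of the kind in Lemma~\ref{lem:chain}. The first round computes all the vectors $Q^i_kw^i_{k-1}$, which determine $z^i$ and hence the values and slopes of the gates. The second applies each $(Q^i_k)^\top$ to one vector, as the chain rule requires. So $x$ is determined by $2T$ rounds. Since $k>K/2$ means $k\ge2T+2$, the lemma gives
\begin{align*}
\E(\rho_is_i(x))^2\le2\sum_{k>K/2}\E\ip{\xi^i_k,w^i_k}^2\le KR^2\,\frac{4T^2+1}{p-2T}.
\end{align*}
By Markov's inequality and a union bound,
\begin{align*}
\mathbb P(\mathcal B^c)\le S(T+1)\frac{R^2}{\theta^2}\Bigl(64K\,\frac{4T^2+1}{p-2T}+144\,Sm\,\frac{Kp}{d_0}\Bigr).
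\end{align*}
Choose first $p$ and then $d_0$ so that this is at most $\theta/(8R)$. Since $m\le4Kp$, polynomial values suffice.

\paragraph{5. Conclusion.}
On $\mathcal B$ we have $|s_S(\tilde x)|\le1/8$, and~\eqref{eq:snorm} gives $|s_S(\tilde x)|\le R/\theta$ always. Hence $\E|s_S(\tilde x)|\le1/4$ for each seed, where the expectation is over $f$. By Fubini's theorem, some realization of $f$ has $\E|s_S(\tilde x)|\le1/4$, where the expectation is now over the seed. Since $s_S$ is linear, $s_S(\E\tilde x)\le1/4$. Apply~\eqref{eq:sharp} at $x=\E\tilde x$.
\end{proof}

It remains to choose the radii and gate heights.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Proposition~\ref{prop:lower}, noting that $4T\le K\le6T$.

\paragraph{Case 1: $\mu=0$.}
Take
\begin{align*}
\rho_i:=\rho:=\frac{R}{2\sqrt S},\qquad\gamma_i:=\frac{\kappa\rho}{4SK}\,\Gamma^{2^{1-i}}.
\end{align*}
The heights are nonincreasing because $\Gamma\ge1$. The first condition in~\eqref{eq:cond1} follows from $\sqrt\Gamma\le T$, the second holds with equality, and the third follows from $\Gamma\le GDT/(LR)$. For $l<S$ we have $2L_0\gamma_{l+1}^2=E_l/(2S)$, which gives~\eqref{eq:cond2}. Finally,
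\begin{align*}
E_S=\frac{\kappa^2L_0R^2}{16S^2K^2}\,\Gamma^{2^{-J}}\gtrsim\frac{\eps_J(T)}{(J+1)^2},\qquad\frac R\theta\lesssim S^{3/2}T.
\end{align*}

\paragraph{Case 2: $\mu>0$.}
Take
\begin{align*}
q:=\frac{\kappa}{272K}\sqrt{\frac L\mu},\qquad\rho_i:=\frac{\kappa GD}{8K\mu\sqrt{68S}}\,q^{i-1},\qquad\gamma_i:=\frac{8K\mu}{\kappa L_0}\,\rho_i.
\end{align*}
Admissibility gives $q\le1/2$ and $\rho_1\le R/4$. Direct substitution gives $E_i=8\mu\rho_i^2$, and $\gamma_{i+1}=\sqrt{\mu/L}\,\rho_i\le\rho_i$ for $i<S$. So~\eqref{eq:cond1} holds, with equality in its third condition. The $l$-th summand in~\eqref{eq:cond2} is at most $2\mu\rho_l^2=E_l/4$, and $E_{l+1}\le E_l/4$, so~\eqref{eq:cond2} holds as well. Since $S\le2^J$,
\begin{align*}
E_S=\frac{\kappa^2G^2D^2}{544\,SK^2\mu}\,q^{2J}\ge c_1^{J+1}\eps_J(T)
\end{align*}
for a universal $c_1>0$. For fixed $J$ and fixed constants, $R/\theta$ is polynomial in $T$.
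\end{proof}

\section{A Matching Method and Its Analysis Template}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{asm:sets} and~\ref{asm:f} hold, let $J\ge0$, and let $T$ be admissible. If $\mu=0$ and $J=0$, assume also that $GD\le LRT$. A deterministic method returns a pair with $\gap(\tilde x,\tilde y)\le\eps_J(T)$ using $J$ Jacobians and the following number of products.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cc}
\toprule
{\bf Case} & {\bf Products (big-$O$)}\\
\midrule
$\mu=0$ & $(J+1)\,T\ln^2(2nT)$\\
$\mu>0$ & $(J+1)\,T\ln^3\bigl(2nTLR^2/\eps_J(T)\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
\end{thm}

The method runs in $J+1$ phases. Each phase applies one accelerated template to a surrogate for the coupled component. We analyze the template first, and then give a surrogate that uses no Jacobian and a surrogate that uses one.

\subsection{Algorithm Template and a Gap Bound}
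Let $\hat A\in\R^{n\times d}$ be a known matrix, and let $\Lambda>0$ and $\zeta\ge0$. We call $\tilde c:\R^d\times\Y\to\R$ a \emph{surrogate} if it has the following three properties.
\begin{itemize}
\item[(S1)] For $y\in\Y$, the function $\tilde c(\cdot,y)$ is convex, $(\Lambda/2)$-smooth, and at most $\ip{y,f(\cdot)}$.
\item[(S2)] For $x\in\X$, the function $\tilde c(x,\cdot)$ is continuous. For $y,y'\in\Y$, the map $s\mapsto\tilde c(x,(1-s)y+sy')$ is strongly concave on $[0,1]$ with a modulus $B_x(y,y')=B_x(y',y)\ge0$.
\item[(S3)] For $x\in\X$ and $y,y'\in\Y$, the remainder $r_x(y):=\nabla_x\tilde c(x,y)-\hat A^\top y$ satisfies
\begin{align*}
\norm{r_x(y)-r_x(y')}^2\le\tfrac\Lambda2\bigl(B_x(y,y')+\zeta\bigr).
\end{align*}
\end{itemize}
Property (S3) says that the dual curvature controls the part of the coupling that $\hat A$ misses. We write $\tilde P(x):=\phi(x)+\max_{y\in\Y}\{\tilde c(x,y)-\psi(y)\}$.

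\begin{algorithm}[t]
\caption{Template Method}\label{alg:template}
\begin{algorithmic}[1]
\State {\bf Input:} A surrogate with $(\hat A,\Lambda)$, a point $x_0=z_0\in\X$, and integers $t,M\ge1$. Set $A_0=0$.
\For{$k=1$ {\bf to} $t$}
\State Choose $a_k>0$ with $\Lambda a_k^2=A_k(1+\mu A_{k-1})$, where $A_k=A_{k-1}+a_k$.
\State Set $\tau_k=a_k/A_k$, \ $\bar x_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$, \ and $g^0=0$.
\For{$i=0$ {\bf to} $M$}
\State Let $(z^i,y^i)$ be a saddle point on $\X\times\Y$ of
\[
\Phi_i(z,y)=\tilde c(\bar x_k,y)-\psi(y)+\tau_k\ip{\hat A^\top y+g^i,z-z_{k-1}}+\tau_k\phi(z)+\tfrac{\Lambda\tau_k^2}2\norm{z-z_{k-1}}^2.
\]
\State Set $g^{i+1}=r_{\bar x_k}(y^i)$.
\EndFor
\State Set $(z_k,y_k)=(z^M,y^M)$ and $x_k=(1-\tau_k)x_{k-1}+\tau_kz_k$.
\EndFor
\State \Return $x_t$ and $\bar y_t=A_t^{-1}\sum_{k=1}^ta_ky_k$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:template} treats $\hat A$ exactly and finds the remainder by a fixed-point iteration. Its saddle points exist because the sets are compact and convex and each $\Phi_i$ is closed and convex-concave. For both surrogates below, at most two products determine the whole function $\tilde c(\bar x_k,\cdot)$, and at most two determine each $g^{i+1}$. An outer iteration therefore costs $O(M)$ products. We denote its fixed-point error by $\mathcal E_k:=\norm{g^{M+1}-g^M}$.

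\begin{lemma}\label{lem:inner}
In every outer iteration, $\mathcal E_k^2\le8^{-M}\norm{g^1}^2+\frac47\Lambda\zeta$.
\end{lemma}
\begin{proof}
Fix $i<M$, and write $B:=B_{\bar x_k}(y^i,y^{i+1})$ and $v:=\tau_k(z^{i+1}-z^i)$. By strong convexity in $z$ and (S2), each of the two quantities
\begin{align*}
\Phi_i(z^{i+1},y^i)-\Phi_i(z^i,y^{i+1})\qquad\text{and}\qquad\Phi_{i+1}(z^i,y^{i+1})-\Phi_{i+1}(z^{i+1},y^i)
\end{align*}
is at least $\frac\Lambda2\norm v^2+\frac12B$. Their sum is $\ip{g^i-g^{i+1},v}$. Maximizing over $v$ gives $B\le\norm{g^{i+1}-g^i}^2/(4\Lambda)$. By (S3),
\begin{align*}
\norm{g^{i+2}-g^{i+1}}^2\le\tfrac18\norm{g^{i+1}-g^i}^2+\tfrac12\Lambda\zeta.
\end{align*}
Unrolling this recursion from $g^0=0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:outer}
For every $u\in\X$,
\begin{align*}
\tilde P(x_t)-\Lc(u,\bar y_t)\le\frac{R^2}{2A_t}+R\max_{k\le t}\mathcal E_k+\frac{t\zeta}2.
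\end{align*}
\end{lemma}
\begin{proof}
Fix $k$. Write $r:=r_{\bar x_k}$, $B:=B_{\bar x_k}$, and $d_k:=x_k-\bar x_k=\tau_k(z_k-z_{k-1})$. Define
\begin{align*}
\lambda(x,y):=\tilde c(\bar x_k,y)+\ip{\hat A^\top y+r(y),x-\bar x_k}-\psi(y).
\end{align*}
This function is affine in $x$, and it is at most $\tilde c(x,y)-\psi(y)$ by convexity.

Since $y_k$ maximizes $\Phi_M(z_k,\cdot)$, property (S2) gives, for every $v\in\Y$,
\begin{align*}
\lambda(x_k,v)\le\lambda(x_k,y_k)-\tfrac12B(v,y_k)+\ip{r(v)-r(y_k),d_k}\le\lambda(x_k,y_k)+\tfrac\Lambda4\norm{d_k}^2+\tfrac\zeta2.
\end{align*}
The second step uses $\ip{a,d_k}\le\norm a^2/\Lambda+\Lambda\norm{d_k}^2/4$ and (S3). The smoothness in (S1) then gives
\begin{align*}
\tilde P(x_k)\le\lambda(x_k,y_k)+\phi(x_k)+\tfrac\Lambda2\norm{d_k}^2+\tfrac\zeta2.
\end{align*}
Multiply by $A_k$, expand $x_k$ as a convex combination of $x_{k-1}$ and $z_k$, and use $A_k\Lambda\tau_k^2=1+\mu A_{k-1}$. We obtain
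\begin{align}\label{eq:outer1}
A_k\tilde P(x_k)\le A_{k-1}\tilde P(x_{k-1})+\Bigl[a_k\bigl(\lambda(z_k,y_k)+\phi(z_k)\bigr)+\tfrac{1+\mu A_{k-1}}2\norm{z_k-z_{k-1}}^2\Bigr]+\tfrac{A_k\zeta}2.
\end{align}
The point $z_k$ minimizes the $(1+\mu A_k)$-strongly convex function $A_k\Phi_M(\cdot,y_k)$, whose linear term has slope $a_k(\hat A^\top y_k+g^M)$. The slope of $a_k\lambda(\cdot,y_k)$ is $a_k(\hat A^\top y_k+g^{M+1})$. With $\mathcal T_k:=\frac{1+\mu A_k}2\norm{u-z_k}^2$, the bracket in~\eqref{eq:outer1} is therefore at most
\begin{align*}
a_k\bigl(\lambda(u,y_k)+\phi(u)\bigr)+\mathcal T_{k-1}-\mathcal T_k+a_kR\,\mathcal E_k.
\end{align*}
By (S1), $\lambda(u,y_k)+\phi(u)\le\Lc(u,y_k)$. Sum over $k$, use the concavity of $\Lc(u,\cdot)$, and divide by $A_t$.
\end{proof}

The definition of $a_k$ gives $A_1=1/\Lambda$, $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/(2\sqrt\Lambda)$, and $A_k\ge(1+\sqrt{\mu/\Lambda})A_{k-1}$. For a target $\eps$, we always stop at the first $t$ with $A_t\ge R^2/\eps$. This $t$ satisfies
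\begin{align}\label{eq:iters}
t\le1+2\sqrt{\frac{\Lambda R^2}\eps},\qquad\text{and also}\qquad t\lesssim\sqrt{\frac\Lambda\mu}\,\ln\Bigl(2+\frac{\Lambda R^2}\eps\Bigr)\quad\text{if }0<\mu\le\Lambda.
\end{align}

\subsection{Warm-up: No Jacobian}\label{sec:warmup}
The first phase is the smoothing of \citet{nesterov05}. Fix $y_0\in\Y$ and $\eps>0$, and take
\begin{align}\label{eq:warmup}
\tilde c(x,y):=\ip{y,f(x)}-\frac{\eps}{2D^2}\norm{y-y_0}^2,\qquad\hat A:=0,\qquad\Lambda:=2L+\frac{2G^2D^2}\eps,\qquad\zeta:=0.
\end{align}
Properties (S1)--(S3) hold with $B_x(y,y')=\eps\norm{y-y'}^2/D^2$. Since $\hat A=0$, the point $y^i$ is the unique maximizer of $\tilde c(\bar x_k,\cdot)-\psi$ and does not depend on $i$. So $M=1$ gives $\mathcal E_k=0$. Also, $P\le\tilde P+\eps/2$. Lemma~\ref{lem:outer} then yields $\gap(x_t,\bar y_t)\le\eps$ after $O(t)$ products, with $t$ as in~\eqref{eq:iters}.

\subsection{A Phase with One Stored Jacobian}\label{sec:stored}
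Take a Jacobian at $\hat x\in\X$ and set $\hat A:=\nabla f(\hat x)$. Discard any coordinate that vanishes on all of $\Y$. Let $\I$ be the set of coordinates that are nonnegative on $\Y$, so that $f_j$ is affine for $j\notin\I$.

Call $w\in\R^n$ \emph{dominated} if it vanishes outside $\I$ and satisfies $0\le w\le y$ on $\I$ for some $y\in\Y$. Let $\mathcal D(x,x'):=f(x)-f(x')-\nabla f(x')(x-x')\ge0$ be the vector of Bregman divergences. For dominated $w$ we have $0\le\ip{w,\mathcal D(x,x')}\le\frac L2\norm{x-x'}^2$ on $\R^d$. By \citet[Theorem~2.1.5]{nesterov04}, this implies that $\ip{w,f}$ is $L$-smooth and that
\begin{align}\label{eq:coco}
\norm{(\nabla f(x)-\nabla f(x'))^\top w}^2\le2L\ip{w,\mathcal D(x,x')}.
\end{align}

For $\eta\in(0,1/2]$, define
\begin{align*}
x^\eta:=(1-\eta)x+\eta\hat x,\qquad\tilde f(x):=\frac{f(x^\eta)-\eta f(\hat x)}{1-\eta},\qquad h(x):=f(x)-\tilde f(x).
\end{align*}
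The components of $\tilde f$ are convex, and $\nabla\tilde f(x)=\nabla f(x^\eta)$. The vector $h$ measures how much each component curves between $\hat x$ and $x$, because
\begin{align}\label{eq:jensen}
h(x)=\mathcal D(x,x^\eta)+\frac\eta{1-\eta}\,\mathcal D(\hat x,x^\eta)\ge0.
\end{align}
In particular, if $x\in\X$ and $w$ is dominated or lies in $\Y$, then
\begin{align}\label{eq:hbound}
\ip{w,h(x)}\le\frac L2\bigl(\eta^2+\eta(1-\eta)\bigr)R^2=\frac{\eta LR^2}2.
\end{align}

Let $\ell:=\ln(n+2)$. For $j\in\I$, put
\begin{align*}
b_j:=\frac1n\max_{y\in\Y}y_j>0,\qquad\omega_j(y):=\int_0^{y_j}\Bigl(1-\frac{\ln(1+s/b_j)}\ell\Bigr)ds,
\end{align*}
and put $b_j=\omega_j=0$ for $j\notin\I$. The vector $b$ is dominated, by the average of the $|\I|$ points that attain these maxima. The integrand lies in $[0,1]$ for $0\le s\le nb_j$. Hence, for $j\in\I$, the function $\omega_j$ is $1$-Lipschitz in $y_j$ and satisfies $0\le\omega_j(y)\le y_j$ on $\Y$. The surrogate is
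\begin{align}\label{eq:surrogate}
\tilde c(x,y):=\ip{y-\omega(y),\tilde f(x)}+\ip{\omega(y),f(x)}=\ip{y,\tilde f(x)}+\ip{\omega(y),h(x)}.
\end{align}
The first form shows that it is convex in $x$, and the second shows that it is concave in $y$.

\begin{lemma}\label{lem:surrogate}
For any $\delta\in(0,1/2]$, the function~\eqref{eq:surrogate} is a surrogate with
\begin{align*}
\Lambda:=\frac{192\,L\,\ell\,\ln(1+1/\delta)}\eta,\qquad\zeta:=\delta^2LR^2.
\end{align*}
Moreover, $\norm{r_x(y)}\le LR$ on $\X\times\Y$.
\end{lemma}
\begin{proof}
Up to affine components, both weight vectors in the first form of~\eqref{eq:surrogate} are dominated. So $\tilde c(\cdot,y)$ is convex and $2L$-smooth. It is at most $\ip{y,f}$ because $h\ge0$, $h$ vanishes outside $\I$, and $\omega(y)\le y$ on $\I$. This proves (S1).

The second derivative of $\omega_j$ in $y_j$ is $-1/(\ell(y_j+b_j))$. Hence (S2) holds with
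\begin{align*}
B_x(y,y'):=\frac1\ell\sum_{j\in\I}h_j(x)\frac{(y_j-y'_j)^2}{y_j+y'_j+b_j}.
\end{align*}

For (S3), put $C_1:=\nabla f(x^\eta)-\nabla f(\hat x)$ and $C_2:=\nabla f(x)-\nabla f(x^\eta)$. Their rows outside $\I$ vanish, and
\begin{align*}
r_x(y)=C_1^\top y+C_2^\top\omega(y).
\end{align*}
Smoothness gives $\norm{r_x(y)}\le L\norm{x^\eta-\hat x}+L\norm{x-x^\eta}\le LR$. By~\eqref{eq:coco} and~\eqref{eq:jensen}, each $C\in\{C_1,C_2\}$ satisfies
\begin{align}\label{eq:dominated}
\norm{C^\top w}^2\le\frac{2L}\eta\ip{w,h(x)}\qquad\text{for all dominated }w.
\end{align}

We extend this bound to small dual displacements by decomposing them into level sets. Let $w:=(y+y'+b)/3$ on $\I$ and $w:=0$ elsewhere. This vector is dominated. Let $v$ be supported on $\I$ with $0\le v_j\le|y_j-y'_j|$, and put $\sigma_j:=v_j/(3w_j)\in[0,1]$. Then $v=3\int_0^1w^{(s)}ds$, where the vectors $w^{(s)}_j:=w_j\mathbf 1\{\sigma_j>s\}$ are dominated. Write $\ell':=\ln(1+1/\delta)=\int_0^1(s+\delta)^{-1}ds$. By~\eqref{eq:dominated} and the Cauchy--Schwarz inequality,
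\begin{align*}
\norm{C^\top v}^2&\le\frac{18L}\eta\Bigl(\int_0^1\ip{w^{(s)},h}^{1/2}ds\Bigr)^2\le\frac{18L\ell'}\eta\int_0^1(s+\delta)\ip{w^{(s)},h}\,ds\\
&=\frac{18L\ell'}\eta\sum_{j\in\I}w_jh_j\Bigl(\frac{\sigma_j^2}2+\delta\sigma_j\Bigr)\le\frac{18L\ell'}\eta\sum_{j\in\I}w_jh_j\Bigl(\sigma_j^2+\frac{\delta^2}2\Bigr).
\end{align*}
Now $\sum_jw_jh_j\sigma_j^2\le\ell B_x(y,y')/3$, and $\delta^2\ip{w,h}/2\le\zeta/3$ by~\eqref{eq:hbound}. Since $\ell\ge1$,
\begin{align*}
\norm{C^\top v}^2\le\frac{6L\ell\ell'}\eta\bigl(B_x(y,y')+\zeta\bigr).
\end{align*}
Split $y-y'$ and $\omega(y)-\omega(y')$ into positive and negative parts on $\I$. This writes $r_x(y)-r_x(y')$ as a signed sum of four such vectors $C^\top v$. Since $4^2\cdot6=96$, property (S3) follows.
\end{proof}

The constants in Lemma~\ref{lem:surrogate} involve neither $G$ nor $D$. We now show that the surrogate biases the solution by only an $\eta$ fraction of the current gap.

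\begin{prop}\label{prop:phase}
Let $(\hat x,\hat y)\in\X\times\Y$, $\eta\in(0,1/2]$, and $0<\eps\le LR^2$. Put $\ell_\star:=\ln(2nLR^2/(\eta\eps))$. With one Jacobian, one can compute pairs $(x^+,y^+)$ and $(x_t,\bar y_t)$ such that
\begin{align}\label{eq:phase}
\gap(x^+,y^+)\le\eta\gap(\hat x,\hat y)+\eps,\qquad\gap(x_t,\bar y_t)\le\eta LR^2+\eps.
\end{align}
The number of products is $O\bigl(\ell_\star^2\sqrt{LR^2/(\eta\eps)}\bigr)$. If $\mu>0$, it is also $O\bigl(\ell_\star^3\sqrt{L/(\eta\mu)}\bigr)$.
\end{prop}
\begin{proof}
Run Algorithm~\ref{alg:template} from $\hat x$ with the surrogate~\eqref{eq:surrogate} and with
\begin{align*}
\delta:=\Bigl(\frac{\eta\eps}{1536\,nLR^2}\Bigr)^2,\qquad M:=\lceil\ln(1/\delta)\rceil.
\end{align*}
Since $\ell\le2n$ and $\ln(1+1/\delta)\le\delta^{-1/2}$, we have $\delta\Lambda R^2\le\eps/4$. Since $8^{-M}\le\delta^2$, Lemmas~\ref{lem:inner} and~\ref{lem:surrogate} give
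\begin{align*}
\mathcal E_k^2\le\delta^2R^2\bigl(L^2+\tfrac47\Lambda L\bigr)\le(\delta\Lambda R)^2,
\end{align*}
so $R\,\mathcal E_k\le\eps/4$. By~\eqref{eq:iters}, $t\le3\Lambda R^2/\eps\le1/\delta$, so $t\zeta\le\delta LR^2\le\eps/4$. Lemma~\ref{lem:outer} now gives
\begin{align}\label{eq:solved}
\tilde P(x_t)-\Lc(u,\bar y_t)\le\eps\qquad\text{for all }u\in\X.
\end{align}
By~\eqref{eq:hbound}, $P\le\tilde P+\eta LR^2/2$ on $\X$. This proves the second bound in~\eqref{eq:phase}.

For the first bound, put $(x^+,y^+):=(1-\eta)(x_t,\bar y_t)+\eta(\hat x,\hat y)$. The definition of $\tilde f$ gives the identity
\begin{align*}
f(x^+)=(1-\eta)\tilde f(x_t)+\eta f(\hat x).
\end{align*}
Since $\ip{v,\tilde f(x_t)}\le\tilde c(x_t,v)$ for $v\in\Y$ and $\phi$ is convex, we get $P(x^+)\le(1-\eta)\tilde P(x_t)+\eta P(\hat x)$. By concavity, $\Lc(u,y^+)\ge(1-\eta)\Lc(u,\bar y_t)+\eta\Lc(u,\hat y)$. Subtract these inequalities and use~\eqref{eq:solved}.

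Finally, $\Lambda\lesssim L\ell_\star^2/\eta$ and $M\lesssim\ell_\star$, so the product counts follow from~\eqref{eq:iters}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\eps_i:=\eps_i(T)$. Phase $0$ is the method of Section~\ref{sec:warmup} with target $\eps_0$. For $i=1,\dots,J$, phase $i$ applies Proposition~\ref{prop:phase} to the previous output, with $\eta=\eps_i/(2\eps_{i-1})\le1/2$ and $\eps=\eps_i/2$, and returns $(x^+,y^+)$. By induction, the gap after phase $i$ is at most $\eps_i$. It remains to count products.

\paragraph{Case 1: $\mu=0$.}
In each phase $i\ge1$ we have $\eta\eps=\eps_i^2/(4\eps_{i-1})=LR^2/(4T^2)$. So the phase uses $O(T\ln^2(2nT))$ products. If $GD\le LRT$, then $\eps_0=GDR/T\ge LR^2/T^2$, and phase $0$ uses $O(T)$ products by~\eqref{eq:iters} and~\eqref{eq:warmup}. Otherwise, $\eps_0=LR^2$ and $J\ge1$. In that case we skip phase $0$, start phase $1$ at any feasible pair, and return $(x_t,\bar y_t)$ from it. The second bound in~\eqref{eq:phase} shows that its gap is at most $\eps_1$.

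\paragraph{Case 2: $\mu>0$.}
In each phase $i\ge1$ we have $\eta=L/(2\mu T^2)\ge1/(2T^2)$. Hence $\sqrt{L/(\eta\mu)}=\sqrt2\,T$ and $\ell_\star\lesssim\ln(2nTLR^2/\eps_J)$. In phase $0$ we have $\Lambda=2L+2\mu T^2\le4\mu T^2$, so~\eqref{eq:iters} gives $O(T\ln(2TLR^2/\eps_0))$ products.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Jacobians Needed for the Accelerated Rate}
One Jacobian determines an affine $f$. One also suffices for the rate $LR^2/T^2$ when $f$ is affine apart from a single smooth component of fixed weight, since the rest of the objective is then a known proximal term. For general dual-linear problems, the required number is unbounded but grows very slowly.

\begin{cor}\label{cor:loglog}
Fix $L,G,R,D$ and $\mu=0$, and let $T\to\infty$. Consider the problems that satisfy Assumptions~\ref{asm:sets} and~\ref{asm:f}.
\begin{itemize}
\item[(i)] A gap of $2LR^2/T^2$ is attained with $\lceil\log_2\log_2T\rceil+1$ Jacobians and $O(T\ln^2(2nT)\ln\ln T)$ products.
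\item[(ii)] Fix $a>0$. If a $(J,T)$-method guarantees error at most $LR^2T^{-2}\ln^a(ndT)$ in all dimensions, under any criterion in~\eqref{eq:criteria}, then $J\ge\log_2\ln T-\log_2\ln\ln T-O(1)$.
\end{itemize}
\end{cor}
\begin{proof}
For (i), note that $\Gamma\le T^2$ and $2^J\ge2\log_2T$. So $\Gamma^{2^{-J}}\le2$, and Theorem~\ref{thm:upper} applies. For (ii), we may assume that $J\le\log_2\ln T$. The dimensions in Theorem~\ref{thm:lower} are then polynomial in $T$, so the theorem gives $\Gamma^{2^{-J}}=O((J+1)^2\ln^aT)$. Since $\ln\Gamma\ge\frac12\ln T$ for large $T$, taking logarithms gives $2^{-J}\ln T=O(\ln\ln T)$.
\end{proof}

\subsection{Comparison with Existing Methods}
Table~\ref{tab:comparison} restates the results in terms of a target accuracy. The rates of \citet{mehta} are optimal for methods that use only products, even randomized ones. A single well-placed Jacobian improves their exponents from $1$ to $2/3$ and from $1/2$ to $1/4$. Each further Jacobian improves them again.

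\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{$\mu=0$} & \multicolumn{2}{c}{$\mu>0$}\\
{\bf Method} & {\bf Jacobians} & {\bf Products} & {\bf Jacobians} & {\bf Products}\\
\midrule
\citet{mehta}, full vector & $0$ & $O(\eps^{-1})$ & $0$ & $O(\eps^{-1/2})$\\
Accelerated prox-linear & $O(\eps^{-1/2})$ & $0$ & $O(\ln(1/\eps))$ & $0$\\
\midrule
This work & $1$ & $\tilde\Theta(\eps^{-2/3})$ & $1$ & $\tilde\Theta(\eps^{-1/4})$\\
This work & $2$ & $\tilde\Theta(\eps^{-4/7})$ & $2$ & $\tilde\Theta(\eps^{-1/6})$\\
This work, fixed $J$ & $J$ & $\tilde\Theta\bigl(\eps^{-1/(2-2^{-J})}\bigr)$ & $J$ & $\tilde\Theta\bigl(\eps^{-1/(2J+2)}\bigr)$\\
\bottomrule
\end{tabular}
\caption{{\bf Oracle calls to reach accuracy $\eps$ without strong concavity.} Problem constants are fixed, and $\tilde\Theta$ hides factors polylogarithmic in $n$ and $1/\eps$. The lower bounds use dimensions polynomial in $1/\eps$.}
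\label{tab:comparison}
\end{table}

\subsection{Conclusion}
We determined, up to logarithmic factors, how the optimal rate for dual-linear problems without strong concavity depends on the number of Jacobians. The results have three limitations.

First, they count oracle calls. Algorithm~\ref{alg:template} solves subproblems involving the stored matrix exactly, and we claim no improvement in arithmetic complexity.

Second, the lower bound is a worst case over dual sets, for the aggregate constant $L$ and for queries in $\X$. It does not cover a prescribed dual set such as the simplex, or the component-wise constants about which \citet{mehta} also ask. It needs $n$ to be large, as it must, because $n$ products determine a Jacobian.

Third, we treat only Euclidean norms and prove no lower bound for strongly convex $\psi$. We also do not know whether the logarithmic factors in Theorem~\ref{thm:upper}, or its use of smoothness outside $\X$, can be removed.

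\end{document}
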